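\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large Faster retrials at one station increase all other mean waiting}
\centerline{\Large times in polling systems with constant glue periods}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a cyclic polling system with retrials and glue periods, faster retrials at
one station reduce the mean total workload. We ask whether the other stations
share in this gain. We assume Poisson arrivals, exponential retrial times,
finite second moments and a load below one.

For constant glue periods we prove that they never do: the mean waiting time
at every other station strictly increases. The key step is that the
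covariances of the cycle times are nonincreasing in the lag. We use the result
to determine the exact range, over all retrial rates, of the error in the mean
waiting time approximation of Abidini, Boxma, Kim, Kim and Resing. If instead
exactly one station has a positive glue period that is not constant, the
conclusion fails for that station once the switchover times are long enough.
The method also covers the classical model with gated and exhaustive stations:
making one gated station exhaustive strictly increases the mean waiting time
at every other station.
\end{abstract}

\section{Introduction}

This paper studies how the stations of a polling system with retrials and glue
periods affect each other. We have two aims: (i) to find out who gains and who
loses when the customers of one station retry faster, and (ii) to find out how
large this effect can be.

In a polling system one server visits $N$ stations in turn; see Takagi
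\cite{Takagi}. In the variant with retrials and glue periods, a customer can
join the queue of a station only during a window, the glue period, that
directly precedes the visit to that station. At other times it is sent to an
orbit and tries again later. The model describes an optical switch, where the
orbit is a fiber delay loop, so that the retrial rate is a design parameter.
It was introduced by Boxma and Resing \cite{BR} and analyzed for $N$ stations
by Abidini, Boxma and Resing \cite{ABR}. For constant glue periods, Abidini,
Dorsman and Resing \cite{ADR} obtained heavy traffic limits, and Kim and Kim
\cite{KK} obtained the transform of the waiting time.

Our starting point is the paper of Abidini, Boxma, Kim, Kim and Resing
\cite{ABKKR}. They derive a pseudo conservation law in the sense of
\cite{BG} and, following Everitt \cite{Everitt}, turn it into an approximation
of the individual mean waiting times. They remark that the approximation for a
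station ignores the retrial rates of the other stations, whereas the true mean
waiting time does not. The sign of the neglected effect is not obvious. Faster
retrials at station $j$ reduce the mean workload, which might help station
$i$. They also give station $j$ a kind of priority, which might harm it.

Earlier comparisons of polling disciplines concern the system as a whole or a
limiting regime. Levy, Sidi and Boxma \cite{LSB} order disciplines by the
total workload. Van der Mei and Levy \cite{ML} express the heavy traffic
limits of the mean waiting times in the exhaustiveness of the disciplines.
From their formula, and from \cite{ADR} for glue periods, one can read off the
sign of the effect to leading order as the load tends to one. We are not aware
of a proof of the sign for an arbitrary load and an arbitrary number of
stations, even for the classical choice between gated and exhaustive service.

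Our main result, Theorem \ref{thm:sign}, settles the sign for constant glue
periods: faster retrials at one station strictly increase the mean waiting
time at all others. Theorem \ref{thm:range} gives the exact size of the part
of the mean waiting times that \cite{ABKKR} approximates. Theorem
\ref{thm:random} shows that a random glue period can reverse the sign, and
Theorem \ref{thm:exh} extends the main result to exhaustive service.

We first write a mean waiting time as a sum of squares. For classical polling
systems, the underlying linear recursions go back to Ferguson and Aminetzah
\cite{FA}, and related series and transforms occur in the descendant set
approach \cite{KLS} and the individual station technique \cite{SLK}. We use a
form that contains the Pollaczek--Khinchine generating function of an
auxiliary queue. The main work is to show that the autocorrelations of its
coefficients are monotone. This also shows that the covariances of cycle
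times, studied for gated systems by Vis, Bekker and van der Mei \cite{VBM},
are nonincreasing in the lag in steady state.

Section \ref{sec:model} describes the model. Section \ref{sec:const} treats
constant glue periods, including two design problems and a numerical example.
Section \ref{sec:random} considers a random glue period, and Section
\ref{sec:exh} exhaustive service. Some open questions are collected in Section
\ref{sec:further}.

\section{The model}\label{sec:model}

One server visits stations $1,\ldots,N$ in cyclic order, where $N\ge2$.
Station indices are taken modulo $N$. Type-$i$ customers arrive at station $i$
in a Poisson stream of rate $\lambda_i>0$ and have service times distributed
as $B_i$, with mean $b_i>0$. We put $\rho_i=\lambda_ib_i$ and assume
$\rho=\sum_i\rho_i<1$.

At station $i$ the server goes through a glue period $G_i>0$, a visit period,
and a switchover time $S_i\ge0$ to station $i+1$. A type-$i$ customer who
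arrives or retries during this glue period is glued. All other type-$i$
arrivals enter the orbit of station $i$, from which each customer retries at
exponential rate $\nu_i$. In a visit period exactly the glued customers are
served. All interarrival, service, retrial, glue and switchover times are
independent, and $B_i$, $G_i$, $S_i$ have finite second moments. We write
\[
g_i=\E[G_i],\quad q_i=\E[e^{-\nu_iG_i}],\quad p_i=1-q_i,\quad
a_i=\frac{q_i}{p_i},\quad c=\frac{\sum_k(g_k+\E[S_k])}{1-\rho}.
\]
Thus $c$ is the mean cycle time, and $a_i$ is strictly decreasing in $\nu_i$.
We allow $\nu_i=\infty$, that is, $a_i=0$, which is an ordinary gated station.

The system has a steady state in which the station sizes at the beginnings of
periods have finite second moments. To see this, let $Z$ be the sum of the
mean service times of the customers present when a glue period of station $1$
starts, and let $Z'$ be the same quantity one cycle later. Condition on the
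present state and on the glue periods of the cycle. Then $Z'$ has mean at most
\[
\Big(1-(1-\rho)\min_k(1-e^{-\nu_kG_k})\Big)Z+\rho\sum_k(G_k+\E[S_k]).
\]
By the branching structure \cite{Resing,ABR}, its variance is at most a
constant times $1+Z+\sum_kG_k$. Hence
$\E[Z'^2\mid\text{state}]\le\theta Z^2+\text{const}$ with $\theta<1$, and
Foster's criterion applies. From now on the system is in steady state, and
$W_i$ is the time from the arrival of a type-$i$ customer to the start of its
service.

Define
\begin{equation}\label{eq:phi}
\phi_i=\frac{1+\rho_i}{2}\,c+a_i(c-g_i),\qquad e_i=\E[W_i]-\phi_i .
\end{equation}
The term $\phi_i$ involves no retrial rate other than $\nu_i$. We call $e_i$
the \emph{excess} of station $i$. Further, let
\[
\sigma_m^2=c\lambda_m\E[B_m^2]+\Var[S_m],\qquad
\kappa=\frac1{2c}\sum_{m=1}^N\sigma_m^2 .
\]
For constant glue periods, the pseudo conservation law of \cite{ABKKR} and
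the approximation $U_i$ of $\E[W_i]$ proposed there can be rewritten as
\begin{equation}\label{eq:pcl}
\sum_{i=1}^N\rho_ie_i=\frac{\kappa\rho}{1-\rho},\qquad
U_i=\phi_i+\frac{(1+\rho_i)\rho}{\rho+\sum_k\rho_k^2}\cdot\frac{\kappa}{1-\rho}.
\end{equation}

\section{The polling system with retrials and constant glue periods}
\label{sec:const}

In this section $G_i=g_i$ for all $i$. The proofs of Theorems
\ref{thm:formula} and \ref{thm:sign} use the retrial mechanism only through
the fact that each customer in orbit is glued independently with probability
$p_i$. They therefore also apply when $g_i=0$ and $p_i\in(0,1]$ is a free
parameter, provided $c>0$. This is the binomial-gated discipline of Levy
\cite{Levy}.

\subsection{A formula for the mean waiting times}

Throughout, $s=1-z$ and $t_k=a_k+\rho_k$. We introduce
\begin{equation}\label{eq:A}
P_k=\frac1{1+a_ks},\qquad \Pi_k=\frac1{1+t_ks},\qquad
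A_k=\frac{1+a_ks}{1+t_ks}=1-\rho_ks\Pi_k,\qquad A=\prod_{k=1}^NA_k .
\end{equation}
These are probability generating functions in $z$, and $A$ has mean $\rho$.
Next, let
\begin{equation}\label{eq:R}
H=\frac{1-A}{s}=\sum_{k=1}^N\rho_k\Pi_kA_1\cdots A_{k-1},\qquad
R=\frac1{1-H}=\frac{s}{A-z}.
\end{equation}
The coefficients of $H$ are the tail probabilities of $A$, and $H(1)=\rho$.
So $R=\sum_nH^n$ has nonnegative coefficients, and $|R|\le1/(1-\rho)$ for
$|z|\le1$. Finally, put
\[
K_{im}=R\,\Pi_i\,A_{i+1}\cdots A_m,\qquad m=i,\ldots,i+N-1,
\]
where an empty product equals one. We write $\langle f\rangle$ for the average
of $f$ over the unit circle. For a power series,
$\|f\|^2=\langle|f|^2\rangle$ is the sum of the squares of its coefficients.

\begin{thm}\label{thm:formula}
For constant glue periods,
\begin{equation}\label{eq:formula}
e_i=\frac{1+\rho_i+2a_i}{2c}\sum_{m=i}^{i+N-1}\sigma_m^2\,\|K_{im}\|^2,
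\qquad i=1,\ldots,N.
\end{equation}
\end{thm}

Note that $(1-\rho)R$ is the Pollaczek--Khinchine generating function of the
number of waiting customers in an $M/G/1$ queue in which $A$ describes the
arrivals during one service. Hence $(1-\rho)K_{im}$ is a probability
generating function, and $(1-\rho)^2\|K_{im}\|^2$ is the probability that two
independent samples from it coincide.

\medskip
\noindent{\bf Proof.} \emph{Step 1: one station.} Fix a station and omit its
index. Let $X_n$ be the orbit size at the start of its $n$th glue period. Let
$Y_n^q$ and $Y_n^o$ be the numbers of glued and orbiting customers at the end
of that period, $V_n$ the length of the $n$th visit, and $C_n$ the time
between the starts of visits $n-1$ and $n$. Then
\begin{equation}\label{eq:rec}
\begin{aligned}
X_n&=Y^o_{n-1}+\lambda(C_n-g)+\xi_n, &\qquad Y_n^o&=qX_n+\eta_n,\\
Y_n^q&=pX_n-\eta_n+\lambda g+\chi_n, & V_n&=bY_n^q+\varepsilon_n .
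\end{aligned}
\end{equation}
Here $\xi_n$ and $\chi_n$ are the compensated numbers of arrivals outside and
inside the glue period, and $\eta_n$, $\varepsilon_n$ are defined by the
equations. Taking means gives $p\E[X]=\lambda(c-g)$ and $\E[Y^q]=\lambda c$.
The variances of $\xi,\eta,\chi,\varepsilon$ are therefore
\[
\lambda(c-g),\qquad q\lambda(c-g),\qquad \lambda g,\qquad \lambda c\Var[B].
\]

These noise terms and the centered switchover times, over all stations and all
cycles, are mutually uncorrelated. Indeed, go through the periods in
chronological order. For each period reveal first its length, then the numbers
of arrivals type by type, and then, for a glue period, the number of
successful retrials. Subtracting conditional means gives a martingale
difference sequence. Up to sign, each noise term is the sum of a fixed finite
set of these differences, and no difference is used twice.

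In equations between sequences we now subtract all means and let $z$ act as
the backward shift in $n$. Since $P=p/(1-qz)$, \eqref{eq:rec} gives
\begin{equation}\label{eq:XV}
pX=P(\lambda C+\xi+z\eta),\qquad V=\lambda b\,PC+u,\qquad
u=b\Big(P\xi-\frac{sP}{p}\,\eta+\chi\Big)+\varepsilon .
\end{equation}
On the unit circle $s+\bar s=|s|^2$, so for real $t$,
\begin{equation}\label{eq:mod}
|1+ts|^2=1+t(1+t)|s|^2 .
\end{equation}
As $a(1+a)=q/p^2$, the spectral density of $u$ is
\[
b^2\lambda(c-g)|P|^2\Big(1+\frac q{p^2}|s|^2\Big)+b^2\lambda g+\lambda c\Var[B]
=c\lambda\E[B^2].
\]
Thus $u_m+S_m$, $m=1,\ldots,N$, are uncorrelated white noise sequences with
variances $\sigma_m^2$.

\emph{Step 2: the cycle time.} By relabelling we may take $i=1$. Let $D_{k,n}$
be the time from the start of the $n$th visit to station $k$ to the start of
the $(n+1)$st visit to station $1$. Put $T=D_1$ and $D_{N+1}=0$. Then
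\begin{equation}\label{eq:D}
C_k=T-sD_k,\qquad D_k=V_k+S_k+D_{k+1}.
\end{equation}
Substituting $V_k=\rho_kP_kC_k+u_k$ and using $1+\rho_ksP_k=1/A_k$, we get
\begin{equation}\label{eq:Drec}
D_k=\rho_k\Pi_kT+A_k(u_k+S_k+D_{k+1}).
\end{equation}
Iteration yields $T=HT+\sum_mA_1\cdots A_m(u_m+S_m)$. Since $C_1=zT$,
\begin{equation}\label{eq:C}
C_1=zR\sum_{m=1}^NA_1\cdots A_m\,(u_m+S_m).
\end{equation}
Because $P_1A_1=\Pi_1$, it follows that
\begin{equation}\label{eq:var}
\Var[P_1C_1]=\sum_{m=1}^N\sigma_m^2\|K_{1m}\|^2 .
\end{equation}

\emph{Step 3: the waiting time.} Quantities without an index now refer to
station $1$. The cross-spectral density of $u$ with $\xi+z\eta$ is
\[
b\lambda(c-g)P\,(1-as\bar z)=b\lambda(c-g)P/\bar P,
\]
since $-s\bar z=\bar s$. By \eqref{eq:C}, the covariance of $PC$ and
$P(\xi+z\eta)$ is thus a multiple of $\langle zRA_1P^2\rangle=0$. Moreover,
$P(\xi+z\eta)$ has variance $\|P\|^2(1+q)\lambda(c-g)=p^2\E[X]$. So
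\eqref{eq:XV} gives
\[
p^2\E[X(X-1)]=\lambda^2\big((c-g)^2+\Var[PC]\big).
\]
Consequently,
\begin{align*}
\E[Y^qY^o]&=pq\,\E[X(X-1)]+\lambda gq\,\E[X]
 =a\lambda^2\big(c(c-g)+\Var[PC]\big),\\
\E[Y^q(Y^q-1)]&=p^2\E[X(X-1)]+2\lambda gp\,\E[X]+\lambda^2g^2
 =\lambda^2\big(c^2+\Var[PC]\big).
\end{align*}
Given $(Y^q,Y^o)$, the $l$th departure of a visit leaves behind on average
$Y^o+Y^q-l+\rho_1l$ type-$1$ customers. By level crossing, PASTA and Little's
law, the mean number left behind by an arbitrary departure is
$\lambda\E[W_1]+\rho_1$. Summing over $l$ and dividing by $\E[Y^q]=\lambda c$,
we find
\begin{equation}\label{eq:W}
\E[W_1]=\frac{\E[Y^qY^o]+\frac12(1+\rho_1)\E[Y^q(Y^q-1)]}{\lambda^2c}
=\phi_1+\frac{1+\rho_1+2a_1}{2c}\Var[P_1C_1].
\end{equation}
Together with \eqref{eq:var} this proves the theorem. \qed

\medskip
We shall need the following algebraic version of the pseudo conservation law,
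in which some of the $\rho_k$ may be zero.

\begin{prop}\label{prop:pcl}
For every $m$,
\[
\sum_{i=m-N+1}^{m}\rho_i(1+\rho_i+2a_i)\|K_{im}\|^2=\frac{\rho}{1-\rho}.
\]
\end{prop}

\noindent{\bf Proof.} By \eqref{eq:mod},
$\rho_i(1+\rho_i+2a_i)|s|^2|\Pi_i|^2=1-|A_i|^2$ on the unit circle. For
$z\ne1$ the sum of the integrands therefore telescopes to
\[
\frac{|R|^2(1-|A|^2)}{|s|^2}=\frac{1-|A|^2}{|A-z|^2}
=\operatorname{Re}\frac{z+A}{z-A}=-1-2\operatorname{Re}\frac{zR}{s}.
\]
Write $R=R(1)+sf$ with $f$ analytic on the closed unit disc. Since
$\operatorname{Re}(z/s)=-1/2$ and $\langle zf\rangle=0$, the average is
$R(1)-1=\rho/(1-\rho)$. \qed

\subsection{Covariances of the cycle times}

The functions $\Pi_k$, $A_k$, $H$, $R$ and $K_{im}$ are well defined, with
nonnegative coefficients, as soon as $a_k\ge-\rho_k$ for all $k$. We prove
Propositions \ref{prop:A}--\ref{prop:mono} in this generality. Negative values
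of $a_k$ are needed only in Section \ref{sec:exh}.

\begin{prop}\label{prop:A}
Let $a_k\ge-\rho_k$ for all $k$, and write $A=\sum_{n\ge0}\alpha_nz^n$. Then
$\alpha_1\ge\alpha_2\ge\cdots$.
\end{prop}

\noindent{\bf Proof.} If $a_k<0$, then $A_k=(1-|a_k|s)\Pi_k$. The first factor
is a Bernoulli generating function with mean $|a_k|$. The second has the form
of $A_k$ in \eqref{eq:A}, with parameter $0$ and load $\rho_k-|a_k|$. Hence
$A=A^+A^-$, where $A^-$ is a product of Bernoulli generating functions with
total mean $\mu$, and $A^+$ is a product of factors with nonnegative
parameters and total load $\rho-\mu$.

We first treat $A^+$, and denote the parameters of its $l$th factor again by
$a_l,\rho_l,t_l$. This factor is a positive multiple of $(1-q_lz)/(1-x_lz)$,
where $q_l=a_l/(1+a_l)$ and $x_l=t_l/(1+t_l)$. Note that
\[
0\le x_l-q_l=\rho_l(1-q_l)(1-x_l)\le\rho_l(1-x_l).
\]
Order the factors so that $x_1\ge x_2\ge\cdots$, and put $y_0=1$ and
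$y_l=y_{l-1}-(x_l-q_l)$. Then
\[
1-y_{l-1}\le\sum_{k<l}\rho_k(1-x_k)\le1-x_l ,
\]
so $y_{l-1}\ge x_l$. Write $\preceq$ for coefficientwise inequality. We have
\[
(1-y_{l-1}z)\frac{1-q_lz}{1-x_lz}
=1-y_lz-\frac{(x_l-q_l)(y_{l-1}-x_l)z^2}{1-x_lz}\preceq1-y_lz .
\]
Multiplication by a series with nonnegative coefficients preserves $\preceq$.
By induction,
\begin{equation}\label{eq:dom}
(1-z)A\preceq A^+(0)\,(1-yz)A^-,
\end{equation}
where the last value $y$ of the sequence $y_l$ satisfies
$y\ge1-(\rho-\mu)>\mu$.

Now write $A^-=\sum_n\pi_nz^n$. Let $\beta_k$ be the means of its factors, and
$o_k=\beta_k/(1-\beta_k)$. For $k\ne l$ we have $\beta_k+\beta_l<1$, and so
\[
o_ko_l\le o_ko_l(2-\beta_k-\beta_l)=\beta_ko_l+\beta_lo_k .
\]
Summing over $k<l$ gives $\pi_2\le\mu\pi_1$. A convolution of Bernoulli
distributions is log-concave, so $\pi_{n+1}\le\mu\pi_n\le y\pi_n$ for all
$n\ge1$. Thus the right-hand side of \eqref{eq:dom} has nonpositive
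coefficients from $z^2$ onwards. \qed

\medskip
Let $\mathcal M$ be the class of functions $\sum_{n\in\mathbb Z}\gamma_nz^n$
on the unit circle with summable coefficients such that $\gamma_{-n}=\gamma_n$
and $\gamma_0\ge\gamma_1\ge\cdots\ge0$. It is closed under nonnegative linear
combinations. It is also closed under products, which is the discrete form of
a theorem of Wintner \cite{Wintner}. Indeed, each coefficient sequence is a
nonnegative combination of indicators of symmetric intervals, and the
convolution of two such indicators is symmetric and nonincreasing in $|n|$.

\begin{prop}\label{prop:M}
Let $a_k\ge-\rho_k$ for all $k$. Then $|\Pi_k|^2$, $|A_k|^2$ and $|R|^2$
belong to $\mathcal M$.
\end{prop}

\noindent{\bf Proof.} If a power series $f$ has summable, nonnegative and
nonincreasing coefficients $f_l$, then $|f|^2\in\mathcal M$, because its $n$th
coefficient is $\sum_lf_lf_{l+|n|}$. This covers $\Pi_k$, and also $A_k$ if
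$a_k\ge0$. If $a_k=-\beta<0$, then $|A_k|^2=|1-\beta s|^2|\Pi_k|^2$. The first
factor is in $\mathcal M$, since it has $\gamma_0=\beta^2+(1-\beta)^2$,
$\gamma_1=\beta(1-\beta)$ and $\gamma_n=0$ for $n\ge2$.

It remains to treat $R$. Let $H_n=\sum_{l>n}\alpha_l$ be the coefficients of
$H$. For $n\ge1$, the coefficient of $z^{\pm n}$ in $|1-H|^2$ is $-d_n$, where
\[
d_n=H_n-\sum_{l\ge0}H_lH_{l+n}.
\]
By Proposition \ref{prop:A} and $\sum_lH_l=\rho$,
\[
d_n-d_{n+1}=\alpha_{n+1}-\sum_{l\ge0}H_l\,\alpha_{n+1+l}
\ge(1-\rho)\alpha_{n+1}\ge0 .
\]
The $d_n$ are summable, so $d(z)=d_1+\sum_{n\ge1}d_n(z^n+z^{-n})$ belongs to
$\mathcal M$. By construction $|1-H|^2=\delta-d(z)$ for a constant $\delta$,
and setting $z=1$ gives $\delta=d(1)+(1-\rho)^2>d(1)$. Hence
\[
|R|^2=\sum_{n\ge0}\frac{d(z)^n}{\delta^{n+1}}\in\mathcal M .
\]
This completes the argument for all three functions. \qed

\begin{cor}\label{cor:cov}
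For constant glue periods, $\operatorname{Cov}(C_{i,0},C_{i,n})$ is
nonnegative and nonincreasing in $n\ge0$, for every station $i$.
\end{cor}

\noindent{\bf Proof.} Take $i=1$. By \eqref{eq:C} these covariances are the
coefficients of $\sum_m\sigma_m^2|RA_1\cdots A_m|^2$, which is in
$\mathcal M$. \qed

\subsection{The influence of a retrial rate on the other stations}

\begin{prop}\label{prop:mono}
Let $a_k\ge-\rho_k$ for all $k$, and let $j\ne i$. For every $m$, the norm
$\|K_{im}\|$ is strictly decreasing in $a_j\in[-\rho_j,\infty)$.
\end{prop}

\noindent{\bf Proof.} Write $K=K_{im}$, and let a prime denote differentiation
with respect to $a_j$. By continuity it suffices to show that $(\|K\|^2)'<0$
for $a_j>-\rho_j$. From \eqref{eq:A}, \eqref{eq:R} and $AR=s+zR$ we obtain
\[
A_j'=\rho_js^2\Pi_j^2,\qquad
R'=-\rho_js\,\Pi_j^2R^2\prod_{k\ne j}A_k,\qquad
(A_jR)'=-\rho_jsz\,\Pi_j^2R^2 .
\]
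It follows that on the unit circle $\bar KK'=-(1-z)\,h\,|J|^2$, with $h$ and
$J$ as follows.
\begin{itemize}
\item[(i)] If $j$ is not among $i+1,\ldots,m$, then $J=K$ and
$h=\rho_j\Pi_j^2R\prod_{k\ne j}A_k$.
\item[(ii)] If $j$ is among $i+1,\ldots,m$ and $a_j\ge0$, then $J=K$ and
$h=\rho_jzP_j\Pi_jR$.
\item[(iii)] If $j$ is among $i+1,\ldots,m$ and $a_j<0$, let $J$ be the
product $K$ with its factor $A_j$ replaced by $\Pi_j$. Then $K=(1+a_js)J$ and
$K'=-\rho_jsz\Pi_jRJ$. Since $z(1+a_j\bar s)=(1+a_j)z-a_j$, we have
$h=\rho_j\big((1+a_j)z-a_j\big)\Pi_jR$.
\end{itemize}
In each case $h=\sum_{n\ge0}h_nz^n$ has nonnegative coefficients, and
$|J|^2=\sum_n\gamma_nz^n$ is in $\mathcal M$ by Proposition \ref{prop:M}.
Therefore
\[
(\|K\|^2)'=2\operatorname{Re}\langle\bar KK'\rangle
=-2\sum_{n\ge0}h_n(\gamma_n-\gamma_{n+1})\le0 .
\]
As $t_j>0$, all coefficients of $\Pi_j$, $A_j$, $H$ and $R$ are positive.
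Hence $h_n>0$ for $n\ge1$, and $\gamma_1>0$. Since $\gamma_n\to0$, the
inequality is strict. \qed

\medskip
We can now answer the question posed in the introduction.

\begin{thm}\label{thm:sign}
Let all glue periods be constant, and fix a station $j$. For every $i\ne j$,
$\E[W_i]$ is strictly increasing in $\nu_j\in(0,\infty]$. The mean waiting
time $\E[W_j]$ and the excess $e_j$ are strictly decreasing in $\nu_j$.
\end{thm}

\noindent{\bf Proof.} Increasing $\nu_j$ decreases $a_j$. It leaves $c$, the
$\sigma_m^2>0$ and the $\phi_i$ with $i\ne j$ unchanged. The first claim thus
follows from Theorem \ref{thm:formula} and Proposition \ref{prop:mono}. By
Proposition \ref{prop:pcl}, $\sum_i\rho_ie_i$ is constant, so $e_j$ strictly
decreases. So does $\phi_j$, because $c>g_j$. \qed

\medskip
In terms of the weighted sum $\sum_i\rho_i\E[W_i]$, station $j$ thus receives
more than the whole gain, and every other station pays part of the difference.

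\subsection{Accuracy of the approximation of the mean waiting times}

By \eqref{eq:pcl}, the approximation $U_i$ replaces $e_i$ by a number that
does not depend on the retrial rates. The next theorem therefore gives the
exact range of the vector of errors. For a set $I$ of stations, write
$\rho_I=\sum_{i\in I}\rho_i$.

\begin{thm}\label{thm:range}
Fix constant glue periods and all other parameters except the retrial rates.
As $(\nu_1,\ldots,\nu_N)$ ranges over $(0,\infty)^N$, the vector
$(e_1,\ldots,e_N)$ ranges over exactly those $y\in\mathbb R^N$ for which
\begin{equation}\label{eq:poly}
\sum_{i=1}^N\rho_iy_i=\frac{\kappa\rho}{1-\rho},\qquad
\sum_{i\in I}\rho_iy_i>\frac{\kappa\rho_I}{1-\rho_I}
\quad\text{for all }\emptyset\ne I\subsetneq\{1,\ldots,N\}.
\end{equation}
In particular,
\begin{equation}\label{eq:bounds}
\frac{\kappa}{1-\rho_i}<e_i<\frac{\kappa}{(1-\rho)(1-\rho+\rho_i)} .
\end{equation}
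The lower bound is the limit as all $\nu_k$ with $k\ne i$ tend to zero, and
the upper bound is the limit as $\nu_i$ tends to zero, the remaining rates
being fixed.
\end{thm}

The set \eqref{eq:poly} has the form of the relative interior of the polytope
of mean waiting times of a multiclass single server queue; see Coffman and
Mitrani \cite{CM}. That a parametrized family of disciplines can fill such a
polytope is an idea of Mitrani and Hine \cite{MH}.

\medskip
\noindent{\bf Proof.} We regard \eqref{eq:formula} as a continuous function
$e(a)$ of $a=(a_1,\ldots,a_N)$. Let $I$ be a nonempty proper subset. Suppose
that $a_k\to\infty$ for $k\notin I$, while $a_i$ has a finite limit for
$i\in I$. For $k\notin I$ we have $|1-A_k|\le\rho_k/t_k\to0$ on the unit
circle. So for $i\in I$ and $z\ne1$, $K_{im}$ converges to the function
obtained by setting $\rho_k=0$ for $k\notin I$. Since
$|K_{im}|\le1/(1-\rho)$, dominated convergence and Proposition \ref{prop:pcl}
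give
\begin{equation}\label{eq:limit}
\sum_{i\in I}\rho_ie_i(a)\longrightarrow\frac{\kappa\rho_I}{1-\rho_I}.
\end{equation}
By Proposition \ref{prop:mono}, the left-hand side is strictly decreasing in
each $a_k$ with $k\notin I$. Hence $e(a)$ satisfies \eqref{eq:poly}. Taking
for $I$ the set $\{i\}$ and its complement gives \eqref{eq:bounds} and the two
limits.

Conversely, let $y$ satisfy \eqref{eq:poly}, and suppose that it is not
attained. For an integer $M\ge2$, apply Brouwer's theorem to the map that
sends $a$ to the projection of $a+y-e(a)$ on $[1,M]^N$. At a fixed point,
$a_i<M$ implies $e_i(a)\ge y_i$, and $a_i>1$ implies $e_i(a)\le y_i$. The
vectors $e(a)$ and $y$ differ but have the same weighted sum. So some
coordinate of $a$ equals $1$ and another equals $M$.

Let $M\to\infty$ along a subsequence for which the fixed points converge in
$[1,\infty]^N$. The set $I$ of coordinates with a finite limit is nonempty and
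proper, and eventually $e_i(a)\ge y_i$ for $i\in I$. Now \eqref{eq:limit}
gives $\sum_{i\in I}\rho_iy_i\le\kappa\rho_I/(1-\rho_I)$, which contradicts
\eqref{eq:poly}. \qed

\begin{cor}\label{cor:ratio}
For constant glue periods, finite retrial rates and equal loads
$\rho_i=\rho/N$,
\[
\frac{1-\rho}{1-\rho/N}<\frac{\E[W_i]}{U_i}<\frac1{1-\rho+\rho/N}.
\]
For each $N$ and $\rho$, both bounds are best possible.
\end{cor}

\noindent{\bf Proof.} Here $U_i=\phi_i+\kappa/(1-\rho)$. So $\E[W_i]/U_i$ is a
convex combination of $1$ and $(1-\rho)e_i/\kappa$. Both numbers lie strictly
between the bounds, the second by \eqref{eq:bounds}. For sharpness, take
constant switchover times, and choose the retrial rates so that
$(1-\rho)e_i/\kappa$ is close to either bound. Then multiply all $\E[B_m^2]$
by a large factor, keeping the means. This multiplies $e_i$ and $\kappa$ by
that factor and does not change $\phi_i$. \qed

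\medskip
For $N=5$ and $\rho=0.9$ the bounds are approximately $0.12$ and $3.57$. On
the other hand, by \eqref{eq:pcl} and \eqref{eq:bounds}, $U_i$ has a small
relative error whenever $\kappa$ is small compared with $\phi_i$, for given
loads.

\subsection{Choice of the retrial rates and the glue periods}

Theorem \ref{thm:sign} allows us to solve two design problems for the exact
mean waiting times. The second has the same constraint as the optimization
problem in \cite{ABKKR}, but a maximum takes the place of the sum. The passage
from signs of cross effects to uniqueness is familiar from the theory of
M-functions \cite{Rheinboldt}.

\begin{thm}\label{thm:design}
Let the glue periods be constant.
\begin{itemize}
\item[(a)] Fix the glue periods, and suppose that some
$\nu\in(0,\infty]^N$ meets given finite targets $\E[W_i]\le w_i$,
$i=1,\ldots,N$. Then exactly one vector $\nu^*$ meets all of them with
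equality, and every $\nu$ that meets them satisfies $\nu\ge\nu^*$
componentwise.
\item[(b)] Fix finite retrial rates, weights $\omega_i>0$ and a total $L>0$.
Among all positive glue periods with $\sum_ig_i=L$, exactly one choice makes
the numbers $\omega_i\E[W_i]$ all equal. It is the unique minimizer of
$\max_i\omega_i\E[W_i]$.
\end{itemize}
\end{thm}

\noindent{\bf Proof.} In both problems $c$ and the $\sigma_m^2$ are fixed.
Compare two choices, with parameters $a$ and $\hat a$, for which
$I=\{i:\hat a_i>a_i\}$ is nonempty. First raise the coordinates in $I$. This
lowers $e_k$ for $k\notin I$, and hence does not lower
$\sum_{i\in I}\rho_ie_i$. Then lower the remaining coordinates. This does not
lower any $e_i$ with $i\in I$. In both problems $\hat\phi_i>\phi_i$ for
$i\in I$, so
\begin{equation}\label{eq:compare}
\sum_{i\in I}\rho_i\E[\hat W_i]>\sum_{i\in I}\rho_i\E[W_i].
\end{equation}

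(a) The set of $a\ge0$ that meet the targets is compact, because
$\E[W_i]\ge a_i(c-g_i)$. Let $a^*$ maximize $\sum_ia_i$ on this set. If
$\E[W_i]<w_i$ at $a^*$, then by Theorem \ref{thm:sign} a small increase of
$a_i^*$ would still meet all targets. So all targets are met with equality. By
\eqref{eq:compare}, every $\hat a$ that meets the targets satisfies
$\hat a\le a^*$. This holds for any point where the targets are met with
equality, so that point is unique.

(b) Let $0<\epsilon<L/N$, and consider the simplex $g_i\ge\epsilon$,
$\sum_ig_i=L$. Assign to $g$ the set of $\hat g$ in this simplex that maximize
$\sum_i\hat g_i\omega_i\E[W_i]$, with the waiting times evaluated at $g$. By
Kakutani's theorem there is a fixed point. At this point $\omega_i\E[W_i]$ is
maximal for every $i$ with $g_i>\epsilon$.

Some $g_i$ is at least $L/N$. By \eqref{eq:phi} and \eqref{eq:bounds}, the
maximum is therefore bounded independently of $\epsilon$. Since
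$\phi_k\to\infty$ as $g_k\to0$, no $g_k$ equals $\epsilon$ when $\epsilon$ is
small. All $\omega_i\E[W_i]$ are then equal. Any other choice shortens some
glue period, and by \eqref{eq:compare} it strictly increases some $\E[W_i]$.
This proves both uniqueness statements. \qed

\subsection{A numerical example}

\noindent{\bf Example 1.} We take the two-station system of Table 1 in
\cite{ABKKR}. Service and switchover times are exponential, with
$\lambda_1=1$, $b_1=0.45$, $\E[S_1]=1$, $g_1=0.5$, $\nu_1=1$ and
$\lambda_2=0.5$. Theorem \ref{thm:formula} gives the following values.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$b_2$&$\E[S_2]$&$g_2$&$\nu_2$&$\phi_1$&$e_1$&$\E[W_1]$\\ \hline
0.45&1&0.5&1&20.15&1.286&21.44\\ \hline
0.2&1&0.5&1&14.34&0.838&15.18\\ \hline
0.2&2&1&1&21.89&1.095&22.99\\ \hline
0.2&2&1&0.5&21.89&1.056&22.95\\ \hline
\end{tabular}
\end{center}

The last two rows illustrate Theorem \ref{thm:sign}. In every row $e_1$ is
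small compared with $\phi_1$, which explains why the approximation performs
well here. The first two rows agree with the exact values in \cite{ABKKR}. For
the last two, that table lists $23.01$ and $22.97$. Formula
\eqref{eq:formula} returns those numbers if $\E[S_1^2]$ and $\E[S_2^2]$ are
formally interchanged while the means are kept.

\section{The polling system with retrials and a random glue period}
\label{sec:random}

We now show that no other positive distribution with finite variance can
replace the constant glue period of station $j$ in Theorem \ref{thm:sign}. A
random glue period releases a random fraction of the orbit. When the orbit is
large, this causes large fluctuations of the cycle time, and very fast
retrials suppress them.

\begin{thm}\label{thm:random}
Let $G_j>0$ have a finite, positive variance, and let all other glue periods
be constant. For every $\nu\in(0,\infty)$ there are $\nu'\in(\nu,\infty)$ and
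$r_0$ with the following property. If a constant $r\ge r_0$ is added to one of
the switchover times, then raising $\nu_j$ from $\nu$ to $\nu'$ strictly
decreases $\E[W_i]$ for every $i\ne j$.
\end{thm}

\noindent{\bf Proof.} Relabel so that $i=1$. Put
\[
Q_n=e^{-\nu_jG_{j,n}},\qquad v=\Var[Q_n],\qquad
\Gamma_n=G_{j,n}-g_j,\qquad \Theta_n=(Q_n-q_j)X_{j,n},
\]
where $X_{j,n}$ is the uncentered orbit size. Compensate the noise terms of
station $j$ using the actual length of the glue period. Then \eqref{eq:rec},
\eqref{eq:XV} and \eqref{eq:D}--\eqref{eq:C} remain valid after the
substitutions
\[
\xi_j\to\xi_j-\lambda_j\Gamma,\qquad \chi_j\to\chi_j+\lambda_j\Gamma,\qquad
\eta_j\to\eta_j+\Theta,\qquad S_{j-1}\to S_{j-1}+\Gamma .
\]
Both $\Gamma_n$ and $\Theta_n$ become known when $G_{j,n}$ is revealed, and
both have conditional mean zero just before that. So $\Gamma$ and $\Theta$ are
white noise sequences, uncorrelated with all noise terms except each other,
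and $\Var[\Theta]=v\E[X_j^2]$. Step 3 of the proof of Theorem
\ref{thm:formula} is unaffected, so \eqref{eq:W} still holds. In that formula
only $\Var[P_1C_1]$ depends on $\nu_j$.

Let $r\to\infty$, so that $c\to\infty$. All noise terms other than $\Theta$
have variance $O(c)$, uniformly in $\nu_j\ge\nu$. The equations just listed
express $P_1C_1$ and the centered $X_j$ as sums of power series applied to the
noise terms. These series do not depend on $r$, and they are bounded on the
unit circle uniformly in $\nu_j\ge\nu$. The series that acts on $\Theta$ in
$P_1C_1$ is
\[
\Lambda=-\frac{b_j}{p_j}\,zs\,P_1P_jRA_1\cdots A_j\not\equiv0 .
\]
By the triangle inequality,
\begin{equation}\label{eq:sd}
\Var[P_1C_1]^{1/2}=\|\Lambda\|\sqrt v\;\E[X_j^2]^{1/2}+O(\sqrt c).
\end{equation}

At $\nu_j=\nu$ we have $v>0$ and $\E[X_j]\ge\lambda_j(c-g_j)$. Hence
\eqref{eq:sd}, divided by $c$, has a positive lower limit.

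For $\nu_j\ge\nu$ and $c\ge1$, the representation of $X_j$ gives
\[
\E[X_j^2]^{1/2}\le M\big(c+\sqrt v\;\E[X_j^2]^{1/2}\big),
\]
with $M$ independent of $\nu_j$ and $r$. Because $G_j>0$, we have $v\to0$ as
$\nu_j\to\infty$. Since $\E[X_j^2]$ is finite, it follows that
$\E[X_j^2]^{1/2}\le2Mc$ for large $\nu_j$. The upper limit of \eqref{eq:sd},
divided by $c$, is then at most a constant times $\sqrt v$. For all large
$\nu'$ this is less than the lower limit at $\nu$. There are finitely many
stations $i$, so one choice of $\nu'$ and $r_0$ serves for all of them. \qed

\section{The polling system with exhaustive stations}\label{sec:exh}

In this section each station is of one of two kinds. It is either a station as
in Section \ref{sec:const}, which includes ordinary gated and binomial-gated
stations, or an ordinary queue with exhaustive service. We assume $c>0$. When
a station is made exhaustive, its glue period, if any, is kept as part of the
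preceding switchover time, so that $c$ does not change. The moment argument of
Section \ref{sec:model} applies, with $e^{-\nu_kG_k}$ replaced by $0$ at
exhaustive stations.

\begin{thm}\label{thm:exh}
In this system, let station $j$ not be exhaustive. If $p_j$ is increased, or
if station $j$ is made exhaustive, then $\E[W_i]$ strictly increases for every
$i\ne j$.
\end{thm}

\noindent{\bf Proof.} We first show that Theorem \ref{thm:formula} remains
true under two conventions for each exhaustive station $k$:
\begin{itemize}
\item[(i)] $g_k=0$ and $a_k=-\rho_k$, so that $A_k=1-\rho_ks$ and $\Pi_k=1$;
\item[(ii)] the term $c\lambda_k\E[B_k^2]$ is moved from $\sigma_k^2$ to
$\sigma_{k-1}^2$.
\end{itemize}

Let $I_{k,n}=C_{k,n}-V_{k,n-1}$ be the intervisit time of an exhaustive
station. Its mean is $(1-\rho_k)c$. Given $I_{k,n}$, the visit $V_{k,n}$ is
the sum of a Poisson number, with mean $\lambda_kI_{k,n}$, of $M/G/1$ busy
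periods. These have first two moments $b_k/(1-\rho_k)$ and
$\E[B_k^2]/(1-\rho_k)^3$. Hence $u_k=(1-\rho_k)V_k-\rho_kI_k$ has mean zero
and variance $c\lambda_k\E[B_k^2]$. It is a linear combination of the
compensated type-$k$ arrivals in the intervisit time and the compensated visit
length. As before, it is therefore white noise, uncorrelated with the other
noise terms.

The definition of $u_k$ reads $A_kV_k=\rho_kC_k+u_k$. Combined with
\eqref{eq:D}, it replaces \eqref{eq:Drec} by
\[
D_k=\rho_kT+u_k+A_k(S_k+D_{k+1}).
\]
So \eqref{eq:C} holds with $u_k$ multiplied by $A_1\cdots A_{k-1}$ instead of
$A_1\cdots A_k$. If station $1$ is not exhaustive, \eqref{eq:W} now gives
\eqref{eq:formula} for $i=1$ under (i) and (ii).

If station $1$ is exhaustive, we use the standard formula \cite{Takagi}
\[
\E[W_1]=\frac{\lambda_1\E[B_1^2]}{2(1-\rho_1)}+\frac{\E[I_1^2]}{2\E[I_1]} .
\]
Let $C^*=I_1+V_1$. Then $(1-\rho_1)C^*=I_1+u_1$, and $u_{1,n}$ is uncorrelated
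with $I_{1,n}$. The formula becomes
\[
\E[W_1]=\frac{1-\rho_1}{2}\,c+\frac{1-\rho_1}{2c}\Var[C^*].
\]
The sequence $C^*=C_1+sV_1$ is a sum of power series applied to the noise
terms, and $A_1C^*=C_1+su_1$. The series acting on $u_1$ is thus
$(zR+s)/A_1=AR/A_1=K_{1N}$. For every other noise term, the series
$zRA_1\cdots A_m$ in $C_1$ becomes $zK_{1m}$ in $C^*$. This again gives
\eqref{eq:formula} under (i) and (ii).

The claim about $p_j$ now follows from Proposition \ref{prop:mono}. Making
station $j$ exhaustive changes \eqref{eq:formula} in two steps. First $a_j$ is
lowered to $-\rho_j$, which strictly increases $e_i$ by Proposition
\ref{prop:mono}. Then a positive term is moved from $\sigma_j^2$ to
$\sigma_{j-1}^2$. For $j\ne i$ we have $K_{ij}=A_jK_{i,j-1}$, and $|A_j|\le1$
on the unit circle. So the second step does not decrease $e_i$. Finally,
$\phi_i$ is unchanged. \qed

\section{Suggestions for further research}\label{sec:further}

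We have determined the sign of the effect of one retrial rate on the other
mean waiting times, for constant glue periods. Our method uses only first and
second moments. It would be interesting to know whether the waiting times
themselves are ordered, for instance in the increasing convex sense.

With a random glue period, we have shown that the sign can be reversed when
the switchover times are long. We have not determined how much variability of
the glue period a given system tolerates before this happens.

Finally, the product form in \eqref{eq:A} relies on each station being visited
once per cycle. We do not know whether Corollary \ref{cor:cov} and Theorems
\ref{thm:sign} and \ref{thm:exh} extend to polling tables or to random routing
of the server.

\end{document}
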